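# Approximation Limits for Bayesian Optimization with Batch Production

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well an efficient algorithm can plan resource production for Bayesian Optimization. Suppose that an experiment consumes one unit of each of at most $s\ge2$ resources, and that a production action yields at most $a\ge2$ units. We consider laboratories that start with no stock and whose actions are short relative to the horizon. We compare expected improvement with that of the best fixed plan. Let $\gamma=s/(a(s-1))$. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that the approximation threshold over general priors is exactly $1-e^{-\gamma}$. A randomized planner that can evaluate expected improvement comes arbitrarily close to this ratio. No efficient policy, even an adaptive one, exceeds it by a constant on explicitly listed finite priors. For Gaussian Process priors we place the threshold between $1-e^{-\gamma}$ and $\gamma$, which determines it asymptotically as batches grow.

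## Introduction

We consider Bayesian Optimization with Resources (BOR), a model due to Dolatnia, Fern, and Fern (2016) in which the materials for an experiment must be produced before it can run. Their planner searches over production actions and scores each leaf by greedily choosing experiments that the resources at that leaf can support. They prove that this choice attains a $1/(|R|+2)$ fraction of the best expected improvement for r-uniform costs, where $R$ is the resource set. The guarantee takes the resources as given. *We ask how strong a guarantee is possible once the decision of what to produce is included.*

As an example, suppose that every experiment needs $s$ cultures and that one batch of a culture serves $a$ experiments. A plan that wastes nothing spends $s/a$ production actions per experiment. Such a plan may rely on a large pattern of shared cultures that is hard to find. A chain, in which each experiment shares one batch with its predecessor, can be found piece by piece, and it costs about $s-1$ actions per experiment. The ratio of these two costs is

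$$\gamma=\frac{s}{a(s-1)}.$$

Our main contribution is a lower bound showing that, in the worst case, efficient algorithms can do no better than chains. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy improves by a constant on a $1-e^{-\gamma}$ fraction of the best plan's expected improvement for all finite priors. If the policy is given $\beta$ times as long, the limit is $1-e^{-\beta\gamma}$. For the Gaussian Process (GP) prior used by Dolatnia, Fern, and Fern, we prove the limit $\beta\gamma$ whenever this is below one.

Our second contribution is a matching planner. It approaches $1-e^{-\beta\gamma}$ for every prior whose expected improvement can be evaluated, provided that the initial stock is empty and actions are short relative to the horizon. It handles unequal production times and any number of labs and production lines. Some values for $\beta=1$ follow.

| Batch size $a$ | Resources per experiment $s$ | Threshold for general priors | Upper limit for GP priors |
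|---|---|---|---|
| 3 | 2 | 0.487 | 0.667 |
| 3 | 3 | 0.393 | 0.500 |
| 6 | 2 | 0.283 | 0.333 |
| 10 | 3 | 0.139 | 0.150 |

**Related Work.** With a fixed stock, choosing experiments is submodular maximization under packing constraints. Ratios $\Omega(1/s)$ (Bansal et al. 2010) and $\Omega(|R|^{-1/2})$ (Azar and Gamzu 2012) are known for that problem. Shared setup costs were studied by Iyer and Bilmes (2013) and Cellinese et al. (2018). The closest algorithmic result that we know is the ratio $1-e^{-1/d}$ for set-union knapsack (Arulselvan 2014), where values are additive and each resource occurs in at most $d$ candidates. In our problem values are submodular, a resource may occur in any number of candidates, and batches run out.

The closest lower bounds concern constraint satisfaction problems (CSPs). Building on Trevisan (2001), Lee and Manurangsi (2024) copy variables, sample constraints and take a union bound over assignments. This gives hardness $d/2-o(d)$ for binary CSPs of degree $d$ under the Unique Games Conjecture, an assumption removed by Minzer and Zheng (2024). Lee, Svensson, and Thiery (2025) apply such sampling at higher arity. We use this method together with the PCP of Minzer and Zheng (2025). Our reduction must also cope with plans that produce many labels of one variable. It must further make almost all of an *unknown* set of experiment types feasible, which lets us compose it with the coverage bound of Feige (1998). We know of no earlier sharp threshold for batch production.

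## Problem Setup

**BOR Domains.** A domain has a finite, explicitly listed set $\mathcal X$ of experiments, resources $R_1,R_2,\ldots$, $L_e$ labs, $L_p$ production lines and a horizon $H$. An experiment $x$ consumes $C_i(x)$ units of $R_i$ and occupies a lab for time $\tau$. The production action for $R_i$ occupies a line for time $\tau_i$ and then delivers a *batch* of $a_i$ units. Labs and lines may be left idle. Throughout, we start with no stock and nothing running.

Each experiment has one outcome $y_x$, so noisy replicates are listed as separate experiments. Given a prior with integrable outcomes and a reference value $y^*$, the expected improvement of a set $X$ is

$$G(X)=E\Big[\max_{x\in X}\,(y_x-y^*)^+\Big],\qquad G(\emptyset)=0.$$

The maximum is monotone and submodular in $X$ for every realization. Hence so is $G$, whatever the prior.

**Plans and Policies.** A *plan* is a feasible schedule fixed in advance. We write $\mathrm{OPT}$ for the largest $G(X)$ over sets $X$ that some plan completes by time $H$. A *policy* may also react to outcomes. It is *efficient* if its total computation takes randomized polynomial time. It has *ratio $\alpha$ at stretch $\beta\ge1$* on a class of domains if, on each of them, its expected improvement by time $\beta H$ is at least $\alpha\cdot\mathrm{OPT}$. Our lower bounds also hold against the best adaptive policy, whose value is at least $\mathrm{OPT}$.

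**Structured Domains.** Costs are *r-uniform* if all experiments that use a resource use equal amounts of it. We assume this and scale units so that $C_i(x)\in\{0,1\}$. We also assume that each $a_i$ is a positive integer.

A domain is *$(a,s)$-bounded* if all $a_i\le a$ and every experiment uses at most $s$ resources. It is *$\delta$-fine* if $\tau$ and all $\tau_i$ are at most $\delta H$. Unless stated otherwise, $a,s\ge2$ are fixed integers, so $0<\gamma\le1$.

## Bundle Planning for BOR

We begin with the planner, which explains where $\gamma$ comes from. For a set $Y$ of experiments, let $n_i(Y)$ be the number that use $R_i$. Its production load and lab load are

$$p(Y)=\frac1{L_pH}\sum_i\tau_i\left\lceil\frac{n_i(Y)}{a_i}\right\rceil,\qquad \ell(Y)=\frac{\tau|Y|}{L_eH}.$$

Both are monotone in $Y$, and both are at most 1 for any set completed by time $H$.

**Splitting a Plan.** Fix an integer $J\ge8$, and in this section put $\varepsilon=1/J$ and $\Lambda=Js^J$. A *bundle* is a nonempty set of at most $\Lambda$ experiments. We show that any plan can be cut into separately supplied bundles at a cost factor close to $1/\gamma$. The cutting step uses the layering idea of Baker (1994).

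**Proposition 1** *In an $(a,s)$-bounded domain, every $X\subseteq\mathcal X$ has a partition into bundles $Y_j$ with $\sum_jp(Y_j)\le(1+2\varepsilon)\,p(X)/\gamma$.*

*Proof.* For each $i$, divide the users of $R_i$ in $X$ into $\lceil n_i(X)/a_i\rceil$ nonempty groups of size at most $a_i$. Give such a group $b$ the weight $w_b=\tau_i/(L_pH)$, and let $d_b\le a$ be its size. Then $p(X)=\sum_bw_b$. If a set $Y\subseteq X$ meets $c$ groups of $R_i$, then $\lceil n_i(Y)/a_i\rceil\le c$. Thus every partition satisfies

$$\sum_jp(Y_j)\le\sum_bw_bc_b,\tag{1}$$

where $c_b$ is the number of parts meeting $b$.

Arrange each group with $d_b\ge2$ in a directed cycle whose arcs have weight $w_b$. Every experiment has at most $s$ incoming and $s$ outgoing arcs. We want to select at most one arc leaving each experiment and at most $d_b-1$ arcs from each such group. These are degree constraints in a bipartite graph between experiments and groups, so they define an integral polytope. Giving every arc the value $1/s$ is feasible, because $d_b/s\le d_b-1$. Hence some valid selection has weight at least

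$$\frac1s\sum_{b:\,d_b\ge2}w_bd_b.$$

The selected graph has out-degree at most one, so its directed cycles are disjoint. Delete the lightest arc from each cycle longer than $J$. Every vertex now leads to a sink or to a cycle of at most $J$ vertices. Define its depth as its distance to that sink or cycle. Classify the arcs leaving vertices of positive depth by that depth modulo $J$, and delete the lightest of the $J$ classes. Each of these two deletion steps removes at most an $\varepsilon$ fraction of the selected weight.

Take the remaining weakly connected components as the parts. In each, every vertex is within $J-1$ arcs of a single sink or a single cycle of length at most $J$. Its size is therefore at most $J(1+s+\cdots+s^{J-1})\le\Lambda$.

If $f_b\le d_b-1$ arcs of group $b$ survive, they join its members into $d_b-f_b$ paths, so $c_b\le d_b-f_b$. The right side of (1) is thus at most

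$$\sum_{b:\,d_b=1}w_b+\Big(1-\frac{1-2\varepsilon}{s}\Big)\sum_{b:\,d_b\ge2}w_bd_b\;\le\;\frac{a(s-1+2\varepsilon)}{s}\,p(X)\;\le\;\frac{1+2\varepsilon}{\gamma}\,p(X).$$

The first inequality uses $d_b\le a$ and $a(s-1)/s\ge1$. □

**The Planner.** We use a randomized greedy rule in the spirit of continuous greedy (Calinescu et al. 2011). Let $n=|\mathcal X|$ and $h=\varepsilon(1-2\varepsilon)/n$. Starting from $S=\emptyset$, perform $\lfloor\beta J\rfloor-1$ rounds of $n$ steps each.

A step is *active* if the sums of $p$ and of $\ell$ over the bundles already drawn in its round are both at most $\varepsilon(1-\varepsilon)$. An inactive step does nothing. An active step solves the following linear program, which has a variable $q_Y\ge0$ for each bundle $Y\subseteq\mathcal X\setminus S$:

$$\max\sum_Yq_Y\big(G(S\cup Y)-G(S)\big)\quad\text{subject to}\quad\sum_Yq_Y\le1,\quad\sum_Yq_Yp(Y)\le h,\quad\sum_Yq_Y\ell(Y)\le h.$$

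It then draws at most one bundle, choosing $Y$ with probability $q_Y$, and adds it to $S$.

Divide time into windows of length $\varepsilon H$. Each bundle of round $j$ gets its own batches, produced in window $j$. Its experiments run in window $j+1$. Within a window, each job goes to the first free line or lab. For fixed $s,J,\beta$, all of this takes polynomial time and polynomially many evaluations of $G$.

**Proposition 2** *Let $\delta=\varepsilon^4/(2s\Lambda)$. On a $\delta$-fine $(a,s)$-bounded domain, the resulting plan is feasible, ends by time $\beta H$, and satisfies $E[G(S)]\ge(1-7\varepsilon)(1-e^{-\beta\gamma})\,\mathrm{OPT}$.*

*Proof.* *Feasibility:* Both loads of any bundle are at most $\eta=s\Lambda\delta=\varepsilon^4/2$. Both totals of a round are therefore at most $\varepsilon(1-\varepsilon)+\eta$. Assigning jobs to the first free machine finishes within the average machine load plus the longest job. This is at most $(\varepsilon(1-\varepsilon)+\eta+\delta)H\le\varepsilon H$. So all jobs fit in their windows, and the last window ends by $\beta H$.

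*Inactive steps:* Within a round, let $P_t$ be the production load drawn at step $t$, or zero if nothing is drawn. Then $0\le P_t\le\eta$ and $E[P_t\mid\text{past}]\le h$. The martingale sum $\sum_t(P_t-E[P_t\mid\text{past}])$ has variance at most $n\eta h\le\eta\varepsilon$. If $\sum_tP_t$ exceeds $\varepsilon(1-\varepsilon)=nh+\varepsilon^2$, this martingale sum exceeds $\varepsilon^2$. By Chebyshev's inequality, that has probability at most $\eta/\varepsilon^3=\varepsilon/2$. The same holds for lab loads. Each step is therefore active with probability at least $1-\varepsilon$.

*Value:* Let $X^*$ attain $\mathrm{OPT}$, and put $\gamma'=\gamma/(1+2\varepsilon)$. At an active step, partition $X^*\setminus S$ by Proposition 1 and give each part probability $\gamma'h$. This solution is feasible for the linear program. By submodularity and monotonicity, its objective is at least $\gamma'h(\mathrm{OPT}-G(S))$. If $u_t$ denotes $E[G(S)]$ after $t$ steps in total, then

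$$u_{t+1}-u_t\ge\gamma'h\big((1-\varepsilon)\mathrm{OPT}-u_t\big).$$

Hence $u_t\ge(1-\varepsilon)(1-e^{-\gamma'ht})\mathrm{OPT}$. After the last step,

$$\gamma'ht\ge\gamma(1-2\varepsilon)^2(\beta-2\varepsilon)\ge(1-6\varepsilon)\beta\gamma.$$

Concavity of $1-e^{-x}$ gives the claim. □

## Hardness of BOR Planning

We now build domains whose experiments are divided into *types*. In one case, almost all of any prescribed $k$ types can be run. In the other, at most about $\gamma k$ types can be run at all. The prior is chosen afterwards.

**Known Hard Problems.** An $s$-CSP $\Psi$ has variables with labels in $\{1,\ldots,Q\}$ and a list of constraints, each on $s$ distinct variables. Its value $\mathrm{val}(\Psi)$ is the largest fraction of constraints satisfied by one assignment. We use two known results.

**Fact 1** (Minzer and Zheng 2025, Theorem 1.4) *For every $s\ge2$ and $\varepsilon>0$ there are arbitrarily large constants $Q$ for which it is NP-hard to distinguish $\mathrm{val}(\Psi)\ge1-\varepsilon$ from $\mathrm{val}(\Psi)\le Q^{-(1-\varepsilon)(s-1)}$.*

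**Fact 2** (Feige 1998; see Kapralov, Post, and Vondrák 2013, Section 2, for this form) *For all $c_0,\varepsilon>0$ there is a constant $\kappa$ such that, given $k_0$ and $\kappa k_0$ equal-sized subsets of a universe, the following cases are NP-hard to distinguish: 1) some $k_0$ of the sets partition the universe, and 2) for every $t\le c_0k_0$, any $t$ sets cover at most a $1-(1-1/k_0)^t+\varepsilon$ fraction of it.*

**The Hard Domains.** Fix $0<\varepsilon\le1/100$ and an integer $\kappa\ge1$. Set

$$K=\lceil\varepsilon^{-s}\ln(1/\varepsilon)\rceil,\qquad D=\kappa Ka,\qquad M=\lceil20D^2s^2/\varepsilon^2\rceil.$$

These constants do not depend on $Q$, so we can choose $Q$ in Fact 1 with

$$Q^{\varepsilon/2}\ge2e\cdot2^{\kappa a}(KM^s)^2.\tag{2}$$

Let $\Psi$ have $\nu$ variables. Take integers $k\ge\nu^4$ and $N$ with $k\le N\le\kappa k$. We always assume that $k$ exceeds a sufficiently large constant.

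Let $\pi_v$ be the fraction of constraints containing $v$, so that $\sum_v\pi_v=s$. Give variable $v$

$$T_v=\left\lceil\frac{k\pi_v+k^{2/3}}{(1-\varepsilon)a}\right\rceil$$

*clones*. Put $B=\sum_vT_v$ and $H=B+1$. Since $\nu k^{2/3}\le k^{11/12}$, we have

$$ks/a\le B<H\le(1+2\varepsilon)ks/a.\tag{3}$$

There is one resource $(u,\sigma)$ for each clone $u$ and label $\sigma$, and it is produced in batches of $a$ units. There are $N$ labs and one production line. All durations equal 1, so the domain is $\delta$-fine for any fixed $\delta$ once $k$ is large.

We generate $N$ types independently. For type $z$, draw a uniform constraint $\psi_z$ and then $K$ independent *trials*. A trial picks independent uniform clones $u_1,\ldots,u_s$ of the $s$ variables of $\psi_z$. For each trial and each labeling $(\sigma_1,\ldots,\sigma_s)$ satisfying $\psi_z$, create an experiment of type $z$ that uses $(u_1,\sigma_1),\ldots,(u_s,\sigma_s)$.

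The domain is $(a,s)$-bounded and has at most $KQ^s$ experiments per type. A plan *reaches* a type if it completes an experiment of that type.

**Proposition 3** *Suppose $\mathrm{val}(\Psi)\ge1-\varepsilon$, and fix any set $W$ of $k$ types before the random choices. With probability at least $0.8$, some plan reaches at least $(1-20\varepsilon)k$ types of $W$ by time $H$.*

*Proof.* Let $d_v$ count the types $z\in W$ whose constraint contains $v$. It is binomial with mean $k\pi_v$. Let $\mathcal E$ be the event that $d_v\le k\pi_v+k^{2/3}$ for every $v$. By Chebyshev's inequality and a union bound, $\mathcal E$ fails with probability at most $sk^{-1/3}\le0.1$. On $\mathcal E$ we have $d_v\le(1-\varepsilon)aT_v$.

Fix an assignment $\sigma^*$ of value at least $1-\varepsilon$. Produce one batch of $(u,\sigma^*(v))$ for every clone $u$ of every variable $v$. This takes time $B$.

Condition on a choice of the constraints $\psi_z$ for which $\mathcal E$ holds, and reveal the trials of the types in $W$ one type at a time. Call a clone *full* when all $a$ units of its batch are committed. If $\sigma^*$ satisfies $\psi_z$ and some trial of $z$ has no full clone, commit the units for the corresponding experiment. Otherwise skip $z$.

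At most $d_v/a\le(1-\varepsilon)T_v$ clones of $v$ are ever full. Each new trial therefore avoids full clones with probability at least $\varepsilon^s$. All $K$ trials fail with probability at most $(1-\varepsilon^s)^K\le\varepsilon$.

Without the conditioning, $\sigma^*$ violates each $\psi_z$ with probability at most $\varepsilon$. So the number of skipped types, counted as zero outside $\mathcal E$, has expectation at most $2\varepsilon k$. It exceeds $20\varepsilon k$ with probability at most $0.1$. All committed experiments run together from time $B$ to time $H$. □

**Proposition 4** *Suppose $\mathrm{val}(\Psi)\le Q^{-(1-\varepsilon)(s-1)}$, and fix $\beta\ge1$. With probability at least $0.8$, no plan reaches more than $(1+6\varepsilon)\beta\gamma k$ types by time $\beta H$.*

*Proof.* Put $m=\beta H\ge B$. A plan produces a set $Z$ of at most $m$ distinct resources. Call a clone *heavy* if $Z$ contains more than $M$ of its labels.

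*Heavy clones:* Let $\deg(u)$ count the types with a trial containing $u$. If $u$ is a clone of $v$, each type contributes independently with probability at most $K\pi_v/T_v\le Ka/k$. Thus $E[\deg(u)]\le D$ and $E[\deg(u)^2]\le D^2+D\le2D^2$. With probability at least $0.9$,

$$\sum_u\deg(u)^2\le20D^2m.$$

Every $Z$ has at most $m/M$ heavy clones. On this event, Cauchy–Schwarz bounds the number of types with a trial containing a heavy clone by

$$\sqrt{(m/M)\cdot20D^2m}\le\varepsilon m/s,\tag{4}$$

simultaneously for all $Z$.

*One light set:* Call a set of resources *light* if it has size at most $m$ and contains at most $M$ labels of each clone. It *supports* a trial or a type if it contains all resources of some experiment arising from that trial or type.

Fix a light set $Z'$. Form a random assignment as follows. For each variable independently, pick a uniform clone and then a uniform label among those that $Z'$ contains for that clone. Use an arbitrary label if there is none. Independently, pick a uniform constraint.

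This constraint and the clones picked for its variables have the distribution of a trial. If $Z'$ supports that trial, the labels satisfy the constraint with probability at least $M^{-s}$. A trial is therefore supported with probability at most $M^s\,\mathrm{val}(\Psi)$. Consequently, types are supported independently, each with probability at most

$$\theta=KM^sQ^{-(1-\varepsilon)(s-1)},$$

and $\theta\le1$ by (2).

*All light sets:* Let $t=(1+2\varepsilon)m/(s-1)\le2m$. A fixed light set supports at least $t$ types with probability at most $2^N\theta^t$, and $N\le\kappa am$ by (3). The number of light sets is at most

$$\sum_{j\le m}\binom{BQ}{j}\le Q^m(1+1/Q)^{BQ}\le(eQ)^m.$$

Since $(1-\varepsilon)(1+2\varepsilon)\ge1+\varepsilon/2$, the probability that some light set supports at least $t$ types is at most

$$(eQ)^m\,2^{\kappa am}\,(KM^s)^{2m}\,Q^{-(1+\varepsilon/2)m}.$$

By (2), this is at most $2^{-m}\le0.1$.

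Removing the resources of heavy clones from any $Z$ leaves a light set. Every type reached is either supported by this set or counted in (4). With probability at least $0.8$, every plan therefore reaches at most

$$t+\frac{\varepsilon m}{s}\le\frac{(1+3\varepsilon)\beta H}{s-1}\le(1+6\varepsilon)\beta\gamma k$$

types, where the last step uses (3). □

**Approximation Threshold.** The construction does not need to know $W$. We can therefore let $W$ be the solution of a second hard problem. Together with the planner, this gives our main result.

**Theorem 1** *Fix $a,s\ge2$, $\beta\ge1$ and $\zeta\in(0,1)$. Consider $(a,s)$-bounded domains with no initial stock, at stretch $\beta$.*

1. *For some $\delta>0$, an efficient planner with an evaluation oracle for $G$ has ratio $1-e^{-\beta\gamma}-\zeta$ on all $\delta$-fine domains, for every prior.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\delta>0$, no efficient policy has ratio $1-e^{-\beta\gamma}+\zeta$ on all $\delta$-fine domains. This holds even with one production line, unit durations, no noise, and a prior that is uniform on an explicit list of $\{0,1\}$-valued functions.*

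The priors in Part 2 allow exact evaluation of $G$ in polynomial time, so the oracle in Part 1 gives no advantage on them.

*Proof.* Part 1 is Proposition 2 with $J$ large.

For Part 2, take $\varepsilon\le\zeta/100$ and $c_0=\ln(1/\varepsilon)$, and let $\kappa$ be given by Fact 2. From a single SAT formula, construct both a set system by Fact 2 and a CSP by Fact 1. We may assume $k_0\ge1/\varepsilon$, since otherwise enumeration decides the formula.

Suppose the formula is unsatisfiable. Since $e^{-t/k_0}-(1-1/k_0)^t\le1/k_0$, any $t\le c_0k_0$ sets cover at most a $1-e^{-t/k_0}+2\varepsilon$ fraction of the universe. For larger $t$ this bound exceeds 1, so it holds for all $t$.

For either kind of formula, replace the set system by enough disjoint copies that $k$, defined as $k_0$ times the number of copies, is as large as the construction requires. Let $U$ be the new universe. In the satisfiable case, some $k$ equal-sized sets partition $U$. In the unsatisfiable case, concavity shows that any $t$ sets cover at most the fraction

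$$1-e^{-t/k}+2\varepsilon.\tag{5}$$

Build the hard domain with one type for each of the $N=\kappa k$ sets. The prior draws $\omega\in U$ uniformly. An experiment has outcome 1 if the set of its type contains $\omega$, and 0 otherwise. With $y^*=0$, the value $G(X)$ is the fraction of $U$ covered by the types in $X$.

*Satisfiable case:* Apply Proposition 3 with $W$ the partition. With probability at least $0.8$, we have $\mathrm{OPT}\ge1-20\varepsilon$.

*Unsatisfiable case:* By Proposition 4 and (5), with probability at least $0.8$, every plan ending by $\beta H$ has value at most

$$1-e^{-(1+6\varepsilon)\beta\gamma}+2\varepsilon\le1-e^{-\beta\gamma}+8\varepsilon.\tag{6}$$

This also bounds every policy. Fix its random bits and consider the run in which every outcome is reported as 0, starting nothing further if these reports become inconsistent with the prior. That run is a plan. Any actual run agrees with it until the first 1 is observed. So an improvement occurs only if this plan covers $\omega$.

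A policy with ratio $1-e^{-\beta\gamma}+\zeta$ would have value at least $1-e^{-\beta\gamma}+\zeta-40\varepsilon$ in the satisfiable case. This exceeds (6) by at least $\zeta/2$. Improvements lie in $\{0,1\}$, so a constant number of simulated runs distinguishes the two values with probability $0.99$. This decides SAT with error below $1/3$. □

The same domains give a bound on regret, averaged over the prior. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy guarantees regret at most $e^{-\beta\gamma}-\zeta$ by time $\beta H$, even when promised that some plan has regret at most $\zeta$ by time $H$. Indeed, in the satisfiable case the promise holds, and such a policy would recommend an experiment of expected value at least $1-e^{-\beta\gamma}+\zeta-20\varepsilon$. In the other case, the recommendation adds one set to the all-zero run, which raises (6) by at most $1/k$.

**Gaussian Process Priors.** Dolatnia, Fern, and Fern use a separate zero-mean GP for each type, with kernel $\exp(-10\|x-x'\|^2)$ on the real attributes. The loss caused by production persists under this prior.

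**Theorem 2** *Fix $a,s\ge2$, $\beta\ge1$ and $\delta,\zeta>0$ with $\beta\gamma+\zeta\le1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy has ratio $\beta\gamma+\zeta$ at stretch $\beta$ on $\delta$-fine $(a,s)$-bounded domains whose types have independent copies of this GP prior. This holds with one real attribute and no noise, with $y^*$ part of the input.*

*Proof.* Take $\varepsilon\le\zeta/100$, $\kappa=1$ and $N=k$. Place the experiments of each type at distinct points of $[0,k^{-3}]$, and set $y^*=\lceil\sqrt{2\ln(k/\varepsilon)}\rceil$. Let $g$ be standard normal with density $\phi$. For large $k$,

$$\Pr[g>y^*]\le\varepsilon/k,\qquad\mu:=E[(g-y^*)^+]\ge\phi(y^*+2)\ge k^{-2}.$$

Two outcomes of the same type differ by a centered Gaussian of variance at most $20k^{-6}$. Let $I_z$ be the largest improvement among all experiments of type $z$. Then

$$E[I_z]\le\mu+5KQ^sk^{-3}\le(1+\varepsilon)\mu.$$

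Let $V$ be the number of types that a policy reaches by time $\beta H$. Whether it reaches $z$ is determined by when it first starts an experiment of that type. This depends only on its random bits and on the other types, so it is independent of $I_z$. The policy's improvement is at most the sum of $I_z$ over the types reached. Its expected improvement is therefore at most $(1+\varepsilon)\mu E[V]$.

Conversely, consider $t\le k$ experiments of distinct types. Their outcomes are independent standard normals. Counting only the events in which exactly one exceeds $y^*$ shows that their value is at least $(1-\varepsilon)t\mu$.

In the high-value case of Fact 1, Proposition 3 thus gives $\mathrm{OPT}\ge(1-21\varepsilon)k\mu$ with probability at least $0.8$. A policy with the stated ratio must then have

$$E[V]/k\ge(\beta\gamma+\zeta)\frac{1-21\varepsilon}{1+\varepsilon}\ge\beta\gamma+\zeta-22\varepsilon.$$

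In the low-value case, with probability at least $0.8$, Proposition 4 gives $V/k\le\beta\gamma+6\varepsilon$ on every run.

The outcomes form independent Gaussian vectors of constant dimension, which can be sampled to any polynomial number of bits with negligible error. Since $V/k\in[0,1]$, a constant number of simulations distinguishes the two cases. □

**Unbounded Batches.** One might hope to trade the dependence on $a$ and $s$ for a factor like the $1/(|R|+2)$ known for leaves. Standard randomized gap amplification (Zuckerman 1996) rules this out.

**Proposition 5** *Let $c$ be a positive integer. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy has ratio $|R|^{-c}$ at stretch 1 on r-uniform domains with explicit finite priors and unrestricted $a$ and $s$.*

*Proof.* Consider 3-CNF formulas with $\nu$ variables, each occurring in exactly five of the $5\nu/3$ clauses. For some $\eta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses (Feige 1998).

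Let the $2\nu$ literals be the resources. A *test* is a clause or a pair $\{v,\neg v\}$, and a set $Z$ of literals passes a test if it meets it. In the second case, let $|Z|\le\nu$, and suppose that $u$ variables have no literal in $Z$. Then at most $u$ variables have both literals, and these occur in at most $5u$ clauses. So $Z$ fails at least $u+\max\{0,5\eta\nu/3-5u\}\ge\eta\nu/3$ tests, which is an $\eta/8$ fraction of them.

Create $N=\nu^{c+2}$ types, each with $\lceil(8/\eta)\ln N\rceil$ independent uniform tests. A type has one experiment for each way of choosing a literal from each of its tests, and this experiment uses the chosen literals. The total size is polynomial. Use batches of size $N$, one line, $N$ labs, unit durations and $H=\nu+1$, so that at most $\nu$ batches can be used. One uniformly random type has outcome 1, all others have outcome 0, and $y^*=0$.

Producing the literals of a satisfying assignment reaches every type, giving $\mathrm{OPT}=1$. In the second case, a fixed $Z$ supports each type with probability at most $1/N$. It therefore supports $3\nu$ or more types with probability at most $1/(3\nu)!$. By a union bound over at most $4^\nu$ sets, with probability $1-o(1)$ every plan has value at most $3\nu^{-c-1}$. The all-zero argument from Theorem 1 extends this bound to policies. Polynomially many simulations distinguish it from $(2\nu)^{-c}$. □

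## Summary

For $(a,s)$-bounded domains with no initial stock and sufficiently short actions, we showed that the best efficient approximation to the optimal fixed plan over general priors is $1-\exp(-s/(a(s-1)))$. This assumes that expected improvement can be evaluated and that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Enumerating small bundles approaches this ratio, and no efficient policy improves on it by a constant. For GP priors the threshold lies between $1-e^{-\gamma}$ and $\gamma$, which differ by at most $\gamma^2/2$. We have not determined its exact value. Our hard domains use many resources and offer many ways to obtain the same, or nearly the same, outcome. The lower bounds do not cover partition cost functions or a fixed number of resources.
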